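# Solvability and the Asymptotic Reliability Limit of Linear Capacity Payments under Gaussian Load, Risk Aversion and Market Power

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the bi-level capacity payment model of Bichuch, Hobbs and Song. Load is Gaussian, energy is priced by merit order up to a cap, payments are linear in capacity, and $N$ suppliers with exponential utility invest in pure strategies. The main theorem for this model asserts that every reliability target is attainable once the cap is high enough. We show that this is false, and we determine what can be attained. For every cap and every payment, new capacity is at most $\bar\mu+\bar\sigma Z$. Here $\bar\mu$ and $\bar\sigma$ bound the mean and standard deviation of load, and $Z\in[\sqrt N,\sqrt{2N}]$ is computed from the merit order. If there is no existing capacity, investment vanishes as the cap grows. Conversely, fix any cap and let $N\to\infty$, with bounded parameters and with many more than $\sqrt N$ suppliers near the lowest marginal cost. The operator's problem is then solvable down to a loss-of-load probability of $e^{-(1-o(1))N/2}$. If the price levels are not exponentially close to each other, the solvability threshold is $e^{-(1+o(1))Z^2/2}$, which matches the capacity bound.

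**Keywords:** Electricity, Capacity Payment, Reliability, Price Cap, Nash Equilibrium, Bi-Level Optimization

**JEL Classification codes:** C6, C7, Q4

**Highlights:**

- A reliability floor under Gaussian load that no price cap or linear payment removes
- A matching solvability theorem at any fixed cap, for large markets with enough low-cost suppliers and separated price levels
- Equilibrium existence for all payments by type that do not exceed capacity cost, when each type has many identical suppliers

## 1 Introduction

Electricity regulators usually express resource adequacy as a bound on the probability of shedding load. Two common instruments for meeting it are a high scarcity price and a payment for each MW of capacity. In a competitive, risk-neutral market, either can supply the missing money. A strategic investor, however, knows that new capacity makes high prices less frequent, and it may hold back even when construction is fully reimbursed.

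Underinvestment of this kind is well documented. Zöttl [12], Meunier [7] and Wogrin et al. [10] analyze strategic capacity choice. Léautier [5] compares market designs meant to correct it, and Guo et al. [3] study market power in capacity auctions. Zöttl [11] shows that a suitably chosen price cap can increase strategic investment.

Bichuch, Hobbs and Song [1] combine market power, risk aversion, a price cap and differentiated payments in one Stackelberg model. Their main result [1, Theorem 3.11] states that, for every reliability target, the operator's problem has an optimal solution at all sufficiently high caps. It builds on [1, Theorem 3.6], which states that the suppliers' game has an equilibrium for all admissible payments when the cap is high. We know of no later work that revisits either statement.

Our question is which reliability targets this model can deliver. Both statements turn out to be false, so our results replace them rather than extend them. Theorem 3.8 gives, for every market, a positive floor on the loss-of-load probability that is independent of the cap and the payments. Theorem 3.9 shows that, without existing capacity, high caps eliminate investment. Proposition 3.7 gives a market with no pure equilibrium at any cap.

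The positive results need no large cap. They need enough suppliers instead. Theorem 3.6 proves equilibrium existence when each type has many identical suppliers that are paid alike. Our main result, Theorem 3.10, allows all suppliers to differ. It assumes bounded parameters and enough suppliers near the lowest marginal cost. It shows that, as $\rho\downarrow0$, a target $\rho$ requires $(1-o(1))\log(1/\rho)$ suppliers and is attainable with $(2+o(1))\log(1/\rho)$. Both constants are sharp. When the price levels are not exponentially close, the theorem gives the exact constant for the given merit order.

Some of the underlying ideas are classical. Novshek showed that small firm size can restore Cournot equilibrium [8] and that existence can fail with constant marginal costs [9]. Hazard-rate conditions are standard in Cournot models with uncertain demand [4][6]. With one technology, risk neutrality and zero net cost, our game is equivalent to the pricing of perfect complements. For such pricing games, Chawla and Roughgarden [2] obtain efficiency losses that are exponential in the number of monopolists under a monotone hazard rate. Our contributions are the merit-order recursion defining $Z$, a test for global optimality under risk aversion that needs neither concavity nor a monotone hazard rate, and the matching construction of equilibria.

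Section 2 sets out the model, and Section 3 contains the results. Section 4 gives examples and Section 5 concludes. Auxiliary proofs are in Appendix A.

## 2 Model Description

We use the model of [1] with lighter notation, and write $a^+:=\max\{a,0\}$.

### 2.1 Load and Supply Dispatch

The total load at time $t\in[0,T]$ is $D_t\sim\mathcal N(\mu_t,\sigma_t^2)$. The parameters are measurable in $t$ and satisfy
$$0<\mu_t\le\bar\mu,\qquad 0<\underline\sigma\le\sigma_t\le\bar\sigma,$$
where $\bar\sigma$ is the essential supremum of $\sigma_t$. For $r\ge0$, draw a time $\tau\in[0,T]$, independently of load, with density proportional to $e^{-rt}$. We denote the density of $D_\tau$ by $h_r$ and its survival function by $\bar H_r$. This Gaussian mixture may have many modes.

There are $N$ suppliers, with marginal costs $0\le G_1\le\dots\le G_N<M$, where $M$ is the price cap. Supplier $j$ has capacity cost $F_j>0$, risk aversion $\gamma_j>0$, discount rate $r_j\ge0$ and existing capacity $K_j^0\ge0$. It builds $K_j\ge0$ and then holds $x_j:=K_j^0+K_j$. Total existing capacity is $A:=\sum_jK_j^0$.

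The spot price $p_t$ is $G_l$ for the least $l$ with $x_1+\dots+x_l>D_t$. It is $M$ if there is no such $l$. A supplier whose cost is below the price is fully dispatched, so its energy profit is $x_j(p_t-G_j)^+$.

Let $g_1<\dots<g_m$ be the distinct marginal costs, and let $n_k$ be the number of suppliers with cost $g_k$. Put $g_{m+1}:=M$ and $\Delta:=\min_{k\le m}(g_{k+1}-g_k)$. Define
$$z_0:=0,\qquad z_k:=\tfrac12\Big(z_{k-1}+\sqrt{z_{k-1}^2+4n_k}\Big),\qquad Z:=z_m. \tag{1}$$
Then $z_k(z_k-z_{k-1})=n_k$, and hence
$$z_k^2-z_{k-1}^2=2n_k-(z_k-z_{k-1})^2\in[n_k,2n_k]. \tag{2}$$
In particular, $N\le Z^2\le2N$.

### 2.2 Bi-Level Decision Model

The System Operator (SO) pays $C_j$ per unit of new capacity, leaving a net cost $c_j:=F_j-C_j$. Supplier $j$ maximizes
$$u_j:=-\mathbb E\int_0^Te^{-r_jt}\exp\Big(-\gamma_j\big(x_j(p_t-G_j)^+-c_jK_j\big)\Big)\,dt .$$
Throughout, an equilibrium is a pure-strategy Nash equilibrium of this game.

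The loss-of-load probability is $\Gamma(\boldsymbol K):=\bar H_0(A+\sum_jK_j)$. Given a target $\rho\in(0,1]$ and a margin $\epsilon\ge0$, the SO solves
$$\sup_{\boldsymbol C,\boldsymbol K}\ u^{(SO)}(\boldsymbol C,\boldsymbol K)\quad\text{s.t.}\quad 0\le C_j\le F_j-\epsilon,\quad \boldsymbol K\text{ is an equilibrium for }\boldsymbol C,\quad\Gamma(\boldsymbol K)\le\rho. \tag{$P_{SO}$}$$
As in [1], this is the optimistic formulation, in which the SO selects among equilibria.

The objective $u^{(SO)}$ is the consumers' expected exponential utility of their energy bills, capacity charges and lost load. We use only that it is continuous in $(\boldsymbol C,\boldsymbol K)$ [1, Lemma 3.8]. Continuity follows by dominated convergence, since these expenses are almost surely continuous in $(\boldsymbol C,\boldsymbol K)$ and grow at most linearly in the Gaussian demands.

Let $\rho_\epsilon$ be the infimum of $\Gamma(\boldsymbol K)$ over the pairs satisfying the first two constraints, with $\inf\emptyset=\infty$. Set $\rho^*:=\inf_{\epsilon>0}\rho_\epsilon$.

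## 3 Mathematical Results

We first analyze the suppliers' game and then the problem $(P_{SO})$.

### 3.1 Suppliers' Equilibrium

Fix a supplier $j$ and the capacities of its rivals. We drop the index $j$ and write $h=h_{r_j}$, $\bar H=\bar H_{r_j}$ and $B=M-G_j$. For $0\le b<B$, let $y(b)$ be the total capacity of the rivals whose marginal cost is at most $G_j+b$. This is a nondecreasing step function, constant on $[0,\Delta)$.

Let $\pi_x$ be the margin $(p-G_j)^+$ when the supplier holds $x$ and the load has density $h$. It is nonincreasing in $x$, and $\mathbb P(\pi_x>b)=\bar H(x+y(b))$. Therefore, for continuously differentiable $\varphi$,
$$\mathbb E\,\varphi(\pi_x)=\varphi(0)+\int_0^B\varphi'(b)\,\bar H(x+y(b))\,db. \tag{3}$$
The utility $u_j$ is a negative constant times
$$f(x):=\mathbb E\,e^{-\gamma x(\pi_x-c)},$$
so the supplier minimizes $f$ over $x\ge K_j^0$. Define
$$a(x):=\mathbb E\big[(\pi_x-c)e^{-\gamma x(\pi_x-c)}\big],\qquad q(x):=\int_0^Be^{-\gamma x(b-c)}h(x+y(b))\,db,\qquad\psi:=\frac aq .$$
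Differentiating with the help of (3) gives
$$f'(x)=\gamma\big(xq(x)-a(x)\big)=\gamma q(x)\big(x-\psi(x)\big). \tag{4}$$
We also need the following quantity, which does not depend on $x$ or $c$:
$$\beta:=-\int_0^Bh'(y(b))\,db\Big/\int_0^Bh(y(b))\,db .$$

Lemma 3.1 and Proposition 3.2 bound what suppliers are willing to build. Lemmas 3.3–3.5 identify conditions under which a first-order condition gives a global best response. Theorem 3.6 combines the two.

**Lemma 3.1.** *Let $c\ge0$ and $x>0$. If $f'(x)\le0$, then*
$$x\big(x+y(0)-\bar\mu\big)\le\bar\sigma^2 .$$
*More generally, for any continuously differentiable concave utility $U$ with $U'>0$, this bound holds wherever expected utility has a nonnegative derivative.*

*Proof.* See Appendix A. □

**Proposition 3.2.** *Let $M>G_N$ and $\boldsymbol C\in\mathbb R^N$. If $\boldsymbol K$ is an equilibrium, then $\boldsymbol C\le\boldsymbol F$ and*
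$$\sum_jK_j\le\bar\mu+\bar\sigma Z .$$
*This holds for all utilities covered by Lemma 3.1.*

*Proof.* See Appendix A. □

**Lemma 3.3.** *Let $c\ge0$. At every $x\ge0$ with $\psi(x)\ge0$,*
$$\psi'(x)\le-1+\gamma Mx+\psi(x)\Big(\beta+\gamma M+\frac{x}{\underline\sigma^2}\Big). \tag{5}$$

*Proof.* See Appendix A. □

**Lemma 3.4.** *Let $c\ge0$ and $\xi\ge0$.*

*(a) If $a(\xi)\le0$, then $\xi$ minimizes $f$ on $[\xi,\infty)$. The hypothesis holds whenever $c\ge\mathbb E\pi_\xi$.*

*For (b) and (c), assume that $\xi>0$ and that, for some $\delta\in(0,1)$,*
$$\xi\beta\le1-\delta,\qquad\xi\big(\gamma M+1/\underline\sigma\big)\le\delta^2/8. \tag{6}$$

*(b) If $f'(\xi)\ge0$, then $\xi$ minimizes $f$ on $[\xi,\infty)$. If $f'(\xi)=0$, it minimizes $f$ on $[0,\infty)$.*

*(c) We have $f'(\xi)=0$ exactly when $c$ equals*
$$\hat c:=\frac{\mathbb E[\pi_\xi e^{-\gamma\xi\pi_\xi}]-\xi\int_0^Be^{-\gamma\xi b}h(\xi+y(b))\,db}{\mathbb E\,e^{-\gamma\xi\pi_\xi}},$$
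*and $0<\hat c<\mathbb E\pi_\xi$.*

*Proof.* See Appendix A. □

**Lemma 3.5.** *Fix $\bar r\ge0$. Uniformly in $r\in[0,\bar r]$, we have $\log\bar H_r(s)\sim-s^2/(2\bar\sigma^2)$ as $s\to\infty$. For each $\eta>0$ there is a constant $R$, depending only on $\eta$, $\bar r$ and the load process, such that every supplier with $r_j\le\bar r$ satisfies*
$$\beta\le(1+\eta)\frac{\max_by(b)}{\bar\sigma^2}+R, \tag{7}$$
$$\beta\le(1+\eta)\frac{y(0)}{\bar\sigma^2}+R\sqrt{1+\log(M/\Delta)}. \tag{8}$$

*Proof.* See Appendix A. □

**Theorem 3.6** (Existence of Suppliers' Equilibrium, Any Price Cap). *Fix the load process, finitely many supplier types $(G,F,\gamma,r)$, and any cap $M$ above their marginal costs. There is $n_0$ with the following property. Suppose that each type has at least $n_0$ suppliers, and that suppliers of the same type have the same existing capacity and the same payment. Then an equilibrium exists for every such payment vector $\boldsymbol C\le\boldsymbol F$.*

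*Proof.* Consider the profiles in which all suppliers of type $i$ build the same amount $K_i\in[0,\bar K]$, where $\bar K:=\bar\mu+2\bar\sigma$. Send each $K_i$ to the projection of $K_i-f_i'(x_i)$ onto $[0,\bar K]$. This map is continuous, so Brouwer's theorem gives a fixed point. By Lemma 3.1, $f_i'(x_i)>0$ when $K_i=\bar K$. Hence at the fixed point
$$f_i'(x_i)\ge0,\qquad\text{with equality if }K_i>0. \tag{9}$$

We show that (9) makes each supplier's choice globally optimal. Since $\Delta$ is fixed, (8) gives
$$\beta\le\tfrac32\,y(0)/\bar\sigma^2+R',$$
with $R'$ independent of the payments, the capacities and the numbers of suppliers. We distinguish two cases, using a large constant $s_0>\bar\mu$.

Suppose first that $y(0)\ge s_0$. By Lemma 3.1, every zero $x\ge0$ of $f'$ satisfies $x\le\bar\sigma^2/(y(0)-\bar\mu)$. At such a zero $\psi(x)=x$, so (5) yields
$$1-\psi'(x)\ge2-x\Big(\beta+2\gamma M+\frac x{\underline\sigma^2}\Big)\ge2-\frac32\cdot\frac{s_0}{s_0-\bar\mu}-O\Big(\frac1{s_0-\bar\mu}\Big).$$
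Fix $s_0$ so that the right side is positive for every type. By (4), $f'$ crosses from negative to positive at each of its zeros. It therefore has at most one zero, and (9) implies global optimality.

Now suppose that $y(0)<s_0$. The quantity $y(0)$ includes the other suppliers of the same type, so $x_i\le s_0/(n_0-1)$. Also, $\beta$ is bounded above by a constant. For large $n_0$, condition (6) thus holds with $\xi=x_i$ and $\delta=1/2$. If $x_i>0$, Lemma 3.4(b) applies. If $x_i=0$, then (4) and (9) give $a(0)\le0$, and Lemma 3.4(a) applies. □

A high cap cannot replace the assumption on the number of suppliers.

**Proposition 3.7.** *There is a market with eleven suppliers, and a payment vector with $0\le C_j=F_j-1/100$, for which no equilibrium exists at any cap $M>G_N$. Thus [1, Theorem 3.6] does not hold as stated.*

*Proof.* See Appendix A. □

### 3.2 SO's Optimization

We begin by reducing the solvability of $(P_{SO})$ to a threshold.

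**Theorem 3.8** (Existence of SO's Decision, Reliability Floor). *For every $M>G_N$ and $\epsilon\ge0$, problem $(P_{SO})$ has an optimal solution if and only if $\rho\ge\rho_\epsilon$. Moreover,*
$$\rho_\epsilon\ge\bar H_0\big(A+\bar\mu+\bar\sigma Z\big)>0, \tag{10}$$
*and this bound is independent of the cap, the capacity costs, the discount rates and the risk aversions.*

*Proof.* The utilities are jointly continuous in $(\boldsymbol C,\boldsymbol K)$, so the pairs satisfying the first two constraints form a closed set. By Proposition 3.2 the set is bounded. If it is nonempty, $\Gamma$ attains its minimum $\rho_\epsilon$ there. The feasible set of $(P_{SO})$ is therefore compact, and it is nonempty exactly when $\rho\ge\rho_\epsilon$. In that case the continuous objective attains its maximum. Proposition 3.2 also gives (10). □

Since $\rho_\epsilon$ is nondecreasing in $\epsilon$, every target $\rho>\rho^*$ gives a solvable problem for all small $\epsilon>0$. Every target $\rho<\rho^*$ is infeasible for all $\epsilon>0$.

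**Remark 1.** By (10), the conclusion of [1, Theorem 3.11] fails in every market of Section 2 once $\rho$ is small enough. The last step of the argument in [1] shows that a certain set of unfavorable caps is closed, and then treats that set as bounded.

Without existing capacity, high caps fail even for very modest targets.

**Theorem 3.9** (Collapse of Investment under Scarcity Pricing). *Fix a market with $A=0$. As $M\to\infty$, uniformly over all payments and all equilibria,*
$$\sum_jK_j=O\Big(\frac{\log M}{M}\Big).$$
*Consequently, every target $\rho\le1/2$ is infeasible for all sufficiently large $M$ and all $\epsilon\ge0$.*

*Proof.* Take an equilibrium, and put $S_j:=x_1+\dots+x_j$. By Proposition 3.2, all $c_j\ge0$ and $S_N\le\bar\mu+\bar\sigma Z$. Let $\underline h>0$ be a lower bound for all the densities $h_{r_j}$ on $[0,\bar\mu+\bar\sigma Z]$. For $M>\max\{1,G_N\}$, set
$$\ell:=\frac{\log M}{(M-G_N)\min_j\gamma_j}.$$

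Suppose that $x_j>\ell$. Write $f(x)=e^{\gamma cx}L(x)$ with $L(x)=\mathbb E\,e^{-\gamma x\pi_x}$. Since $f(x_j)\le f(\ell)$ and $c\ge0$, we have $L(x_j)\le L(\ell)$.

At the equilibrium, the supplier's margin is zero when the load is below $S_j$. After a deviation to $\ell$, its margin is $M-G_j$ when the load is at least $S_N-x_j+\ell$. Hence
$$1-\bar H(S_j)\le L(x_j)\le L(\ell)\le1-\bar H(S_N-x_j+\ell)+\frac1M .$$
It follows that $S_j-(S_N-x_j+\ell)\le1/(M\underline h)$, that is,
$$x_j\le\sum_{i>j}x_i+\ell+\frac1{M\underline h}.$$
This inequality is trivially true when $x_j\le\ell$. Downward induction on $j$ now gives
$$S_N\le(2^N-1)\Big(\ell+\frac1{M\underline h}\Big).$$
The last claim follows because $\bar H_0$ is continuous and $\bar H_0(0)>1/2$. □

We now show that the floor (10) has the correct exponent in large markets. Consider a sequence of markets with $N\to\infty$. They share one load process and one cap $M$, which need only exceed the marginal costs. We assume the following.

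**(A1)** There are constants, independent of $N$, such that $\gamma_j\le\bar\gamma$, $r_j\le\bar r$, $F_j\ge\underline F>0$ and $A\le\bar A$.

**(A2)** The number $\nu$ of suppliers with $G_j\le G_1+\underline F/2$ satisfies $\nu/\sqrt N\to\infty$.

For example, (A2) holds if a fixed positive fraction of the suppliers use the cheapest technology. It also holds if marginal costs are evenly spaced over a fixed interval.

**Theorem 3.10** (Existence of SO's Decision, Sharp Reliability Exponent). *Assume (A1) and (A2).*

*(i) For any merit order,*
$$\big(\tfrac12-o(1)\big)N\le\log\frac1{\rho^*}\le(1+o(1))N .$$

*(ii) If also $\log(M/\Delta)=o(N)$, then*
$$\log\frac1{\rho^*}=(1+o(1))\frac{Z^2}2 .$$

*(iii) Both constants in (i) are attained: $\frac12$ by a single fixed technology, and $1$ by distinct, evenly spaced marginal costs.*

*In particular, fix $\eta>0$ and let $N$ be large. If $\rho\ge e^{-(1/2-\eta)N}$, then $(P_{SO})$ has an optimal solution at the given cap for all small $\epsilon>0$. If $\rho\le e^{-(1+\eta)N}$, then it is infeasible at every cap and every $\epsilon\ge0$.*

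*Proof.* The upper bounds on $\log(1/\rho^*)$, and the last sentence of the theorem, follow from (10), Lemma 3.5 and $N\le Z^2\le2N$. For the lower bounds we construct equilibria. Fix $\delta\in(0,1)$.

*Step 1: capacities.* For $k=1,\dots,m$, define
$$\zeta_k:=\sqrt N\ \text{ in case (i)},\qquad\zeta_k:=\max\{z_k,\delta Z\}\ \text{ in case (ii)}.$$
In both cases $\delta\sqrt N\le\zeta_k\le\sqrt{2N}$. For a supplier $j$ with cost $g_k$, set
$$\xi_j:=(1-\delta)\bar\sigma/\zeta_k,\qquad x_j:=\max\{K_j^0,\xi_j\}.$$

In case (i), the total capacity is at least $(1-\delta)\bar\sigma\sqrt N$. In case (ii), let $k_0$ be the first index with $z_{k_0}\ge\delta Z$. Since $n_k/z_k=z_k-z_{k-1}$,
$$\sum_jx_j\ge(1-\delta)\bar\sigma\sum_{k\ge k_0}(z_k-z_{k-1})\ge(1-\delta)^2\bar\sigma Z. \tag{11}$$

*Step 2: condition (6).* Let supplier $j$ have cost $g_k$. In case (i),
$$\max_by(b)\le(1-\delta)\bar\sigma\zeta_k+\bar A .$$
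In case (ii),
$$y(0)\le(1-\delta)\bar\sigma\sum_{l\le k}\frac{n_l}{z_l}+\bar A=(1-\delta)\bar\sigma z_k+\bar A\le(1-\delta)\bar\sigma\zeta_k+\bar A .$$
Apply (7) in case (i) and (8) in case (ii), with $\eta=\delta$. In both cases, uniformly in $j$,
$$\beta\le(1+\delta)(1-\delta)\,\zeta_k/\bar\sigma+o(\sqrt N).$$
Since $\xi_j\le\bar\sigma/(\delta\sqrt N)$, this gives
$$\xi_j\beta\le(1-\delta^2)(1-\delta)+o(1),\qquad\xi_j\big(\gamma_jM+1/\underline\sigma\big)=o(1).$$
For large $N$, condition (6) therefore holds for every supplier with $\xi=\xi_j$.

*Step 3: payments.* If $K_j^0<\xi_j$, choose $c_j=\hat c$ as in Lemma 3.4(c). By Lemma 3.4(b), $x_j=\xi_j$ is then a global best response. If $K_j^0\ge\xi_j$, choose $c_j=\mathbb E\pi_{x_j}$. By Lemma 3.4(a), building nothing is then a best response. A supplier's payment does not enter its rivals' utilities, so the profile is an equilibrium. In both cases $0<c_j\le\mathbb E\pi_{x_j}$.

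It remains to check that the payments are nonnegative. The $\nu$ cheapest suppliers together hold at least
$$s_N:=\nu(1-\delta)\bar\sigma/\sqrt{2N},$$
and $s_N\to\infty$ by (A2). When the load is below $s_N$, every margin is at most $\underline F/2$. Hence, for large $N$ and all $j$,
$$c_j\le\underline F/2+M\bar H_{r_j}(s_N)\le\underline F\le F_j .$$
The payments $C_j=F_j-c_j$ are thus admissible for every $\epsilon\le\min_jc_j$.

*Step 4: reliability.* By Step 1 and Lemma 3.5, the equilibrium just constructed satisfies
$$\log\frac1\Gamma\ge(1-o(1))(1-\delta)^2\frac N2\ \text{ in case (i)},\qquad\log\frac1\Gamma\ge(1-o(1))(1-\delta)^4\frac{Z^2}2\ \text{ in case (ii)}.$$
Letting $\delta\downarrow0$ proves (i) and (ii). The solvability claim follows from Theorem 3.8.

For (iii), a single technology has $Z^2=N$. Next take $G_j=\bar Gj/N$ with a fixed $\bar G\in(0,M)$. Then (A2) holds, $\log(M/\Delta)=O(\log N)$, and every $n_k=1$. Here $(z_k-z_{k-1})^2=z_k^{-2}\le1/k$, so (2) gives $Z^2\ge2N-1-\log N$. Part (ii) applies to both examples. □

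**Remark 2.** The construction also gives an explicit bound for finite $N$. Suppose that $s>0$, $\bar H_0(s)\le\rho$, and
$$N\ge s\,\max\Big\{\frac{2(s+A)}{\underline\sigma^2},\ 32\Big(M\max_j\gamma_j+\frac1{\underline\sigma}\Big)\Big\}.$$
Take $x_j=\max\{K_j^0,s/N\}$. Since $-h'(u)\le u\,h(u)/\underline\sigma^2$ for $u\ge0$, we have $\beta\le(s+A)/\underline\sigma^2$. Thus (6) holds with $\xi=s/N$ and $\delta=1/2$, and the payments of Step 3 support this profile as an equilibrium. If $F_j\ge\mathbb E\pi_{x_j}$ for all $j$, these payments are nonnegative, and $(P_{SO})$ is solvable for all small $\epsilon$.

**Remark 3.** Assumption (A2) is used only to keep the payments nonnegative. If the SO may also levy charges, the estimates of $\rho^*$ hold without it. We do not know the weakest assumption that could replace (A2).

## 4 Numerical Examples

### 4.1 Effect of the Merit Order

Let the suppliers be divided equally among $m$ fixed technologies, and assume (A1). By Theorem 3.10(ii), $\log(1/\rho^*)/N$ converges to the constant $Z^2/(2N)$ shown in Table 1.

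| $m$ | 1 | 2 | 3 | 5 | $m\to\infty$ |
|---|---|---|---|---|---|
| $Z^2/(2N)$ | 0.500 | 0.655 | 0.732 | 0.811 | 1 |

Table 1: Reliability Exponent per Supplier

The floor (10) is informative in small markets too. Five suppliers with distinct costs have $Z\approx2.847$. With stationary Gaussian load and no existing capacity, every equilibrium then has a loss-of-load probability of at least $\mathbb P(\mathcal N(0,1)>Z)\approx0.22\%$. This is about eight times the one-day-in-ten-years standard. The calibration in [1] has time-varying load, and we have not recomputed it.

### 4.2 Effect of the Price Cap

Let the load be stationary, so that its hazard rate $\lambda=h/\bar H$ is increasing. Let all $N$ suppliers have the same $G$ and $\gamma$, and take $A=0$ and $\epsilon=0$. Then
$$f(x)=e^{\gamma cx}\big(1-\Lambda(x)\big),\qquad\Lambda(x):=(1-e^{-\gamma Bx})\,\bar H(x+y(0)).$$
In an equilibrium with total capacity $S$, an active supplier has $\Lambda'(x)=\gamma c(1-\Lambda(x))\ge0$. This is equivalent to
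$$x\le\frac1{\gamma B}\log\Big(1+\frac{\gamma B}{\lambda(S)}\Big).$$
Therefore $S\le S^*$, where $S^*$ is the unique positive solution of
$$S^*=\frac N{\gamma B}\log\Big(1+\frac{\gamma B}{\lambda(S^*)}\Big).$$
When $c=0$, the supplier maximizes the log-concave function $\Lambda$, so $x_j=S^*/N$ is an equilibrium. The exact threshold is thus $\rho_0=\bar H(S^*)$. Since $u^{-1}\log(1+u/\lambda)$ is strictly decreasing in $u>0$, every increase of the cap strictly worsens the best attainable reliability in this example.

## 5 Conclusions

With Gaussian load and linear capacity payments, market structure limits the reliability that the SO can attain. No price cap removes this limit, and without existing capacity a very high cap removes investment. Under (A1) and (A2), the SO's problem is solvable at any fixed cap once the number of suppliers is about $2\log(1/\rho)$. When the price levels are not exponentially close, the recursion (1) gives the exact leading constant.

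Our results concern pure strategies and the optimistic formulation. We have not proved uniqueness of equilibrium, and the sharp threshold for general merit orders is asymptotic. Mixed equilibria, the pessimistic formulation and nonlinear payment schedules are natural next questions.

## Appendix A Proofs of Lemmas and Propositions

*Proof (Lemma 3.1).* The supplier's wealth at margin $b$ is $w(b):=cK^0+x(b-c)$. Let $V(x):=\mathbb E\,U(w(\pi_x))$. By (3),
$$V'(x)=\mathbb E\big[U'(w(\pi_x))(\pi_x-c)\big]-x\int_0^BU'(w(b))\,h(x+y(b))\,db .$$
Concavity gives $x(b-c)U'(w(b))\le U(w(b))-U(cK^0)$. Take expectations, and use (3) together with $w(0)\le cK^0$. This yields
$$\mathbb E\big[U'(w(\pi_x))(\pi_x-c)\big]\le\int_0^BU'(w(b))\,\bar H(x+y(b))\,db .$$
Consequently,
$$V'(x)\le\int_0^BU'(w(b))\big[\bar H(x+y(b))-x\,h(x+y(b))\big]\,db. \tag{12}$$

Let $\phi_t$ be the density of $D_t$. For $s>\bar\mu$, the Gaussian tail bound gives
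$$\mathbb P(D_t>s)\le\frac{\sigma_t^2}{s-\mu_t}\phi_t(s)\le\frac{\bar\sigma^2}{s-\bar\mu}\phi_t(s).$$
Averaging over $t$, we get $h(s)\ge(s-\bar\mu)\bar H(s)/\bar\sigma^2$. If $x(x+y(0)-\bar\mu)>\bar\sigma^2$, the integrand in (12) is therefore negative for every $b$, and $V'(x)<0$. For exponential utility, $V$ is a negative multiple of $f$. □

*Proof (Proposition 3.2).* If $c_j<0$, the supplier's wealth is at least $|c_j|K_j$. Its expected utility then approaches $\sup U$ as $K_j\to\infty$ but never attains it, so there is no best response. Hence all $c_j\ge0$.

Let $W_k$ be the new capacity of all suppliers with cost at most $g_k$, and let $W_0=0$. We prove by induction that $W_k\le\bar\mu+\bar\sigma z_k$. Suppose that this holds for $k-1$, but that $v:=(W_k-\bar\mu)/\bar\sigma>z_k$.

A supplier with cost $g_k$ and $K_j>0$ satisfies its first-order condition, and it has $x_j+y(0)\ge W_k$. Lemma 3.1 gives $K_j\le x_j\le\bar\sigma/v$. Summing over this group,
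$$\bar\sigma(v-z_{k-1})\le W_k-W_{k-1}\le n_k\bar\sigma/v .$$
Thus $v(v-z_{k-1})\le n_k=z_k(z_k-z_{k-1})$, which contradicts $v>z_k>z_{k-1}$. □

*Proof (Lemma 3.3).* Apply (3) to $\varphi(b)=(b-c)e^{-\gamma x(b-c)}$ and differentiate in $x$:
$$a'(x)=-\gamma\,\mathbb E\big[(\pi_x-c)^2e^{-\gamma x(\pi_x-c)}\big]-\int_0^B\big(1-\gamma x(b-c)\big)e^{-\gamma x(b-c)}h(x+y(b))\,db .$$
Since $b-c\le M$, we obtain $a'\le-(1-\gamma Mx)q$.

The function $q(x)e^{x^2/(2\underline\sigma^2)}$ is a positive mixture, over $(b,t)$, of the functions
$$\exp\Big(\frac{x^2}{2\underline\sigma^2}-\frac{(x+y(b)-\mu_t)^2}{2\sigma_t^2}-\gamma x(b-c)\Big).$$
Each is log-convex in $x$, because $\sigma_t\ge\underline\sigma$. By Hölder's inequality, the mixture is log-convex too. Hence, for $x\ge0$,
$$-\frac{q'(x)}{q(x)}\le-\frac{q'(0)}{q(0)}+\frac x{\underline\sigma^2}\le\beta+\gamma M+\frac x{\underline\sigma^2}.$$
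Substituting both estimates into $\psi'=a'/q-\psi q'/q$ proves (5). □

*Proof (Lemma 3.4).* (a) For $x\ge\xi$ we have $\pi_x\le\pi_\xi$. By convexity of the exponential,
$$f(x)\ge\mathbb E\,e^{-\gamma x(\pi_\xi-c)}\ge f(\xi)-\gamma a(\xi)(x-\xi)\ge f(\xi).$$
A nondecreasing and a nonincreasing function of the same random variable have nonpositive covariance. Hence $a(\xi)\le(\mathbb E\pi_\xi-c)f(\xi)$, which gives the second assertion.

(b) Suppose that $0\le x\le3\xi/\delta$ and $0\le\psi(x)\le\xi$. Condition (6) implies $\xi\le\underline\sigma$. By (5) and (6),
$$\psi'(x)\le-\delta+\gamma M\Big(\frac{3\xi}\delta+\xi\Big)+\frac{3\xi^2}{\delta\underline\sigma^2}\le-\delta+\frac{4\xi}\delta\Big(\gamma M+\frac1{\underline\sigma}\Big)\le-\frac\delta2. \tag{13}$$

Let $f'(\xi)\ge0$, that is, $\psi(\xi)\le\xi$. If $\psi(\xi)\le0$, part (a) applies. Otherwise, (13) shows that $\psi$ decreases from $\xi$ onward until it vanishes at some point
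$$x_1\le\xi+2\xi/\delta\le3\xi/\delta .$$
On $[\xi,x_1]$ we have $\psi(x)\le\xi\le x$, so $f$ is nondecreasing there. Part (a), applied at $x_1$, covers $[x_1,\infty)$.

Now let $f'(\xi)=0$, so that $\psi(\xi)=\xi$. By (13), $\psi'<0$ at every point of $[0,\xi]$ where $\psi=\xi$. In particular, $\psi>\xi$ immediately to the left of $\xi$. If $\psi\le\xi$ somewhere in $[0,\xi)$, the last such point would have $\psi=\xi$ and $\psi'\ge0$, a contradiction. Thus $\psi(x)>\xi>x$ on $[0,\xi)$, and $f$ is decreasing there.

(c) By (4),
$$f'(\xi)=\gamma e^{\gamma c\xi}\,\mathbb E\big[e^{-\gamma\xi\pi_\xi}\big]\,(c-\hat c).$$
When $c=0$, the function $a$ is positive everywhere, so $\psi$ never vanishes. The argument in (b) then rules out $f'(\xi)\ge0$. Hence $\hat c>0$. When $c=\mathbb E\pi_\xi$, part (a) gives $a(\xi)\le0$, and so $f'(\xi)>0$. Hence $\hat c<\mathbb E\pi_\xi$. □

*Proof (Lemma 3.5).* Fix $\theta\in(0,1)$. For $r\le\bar r$, the density of $\tau$ lies between $e^{-\bar rT}/T$ and $e^{\bar rT}/T$. The set of times with $\sigma_t^2\ge\bar\sigma^2/(1+\theta)$ has positive measure. Restricting to this set gives the first bound below, and $\mu_t\le\bar\mu$, $\sigma_t\le\bar\sigma$ give the second. For some $\kappa\ge1$, all $s\ge0$ and all $r\le\bar r$,
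$$h_r(s)\ge\kappa^{-1}e^{-(1+\theta)s^2/(2\bar\sigma^2)},\qquad(1+s)h_r(s)\le\kappa\,e^{-(1-\theta)s^2/(2\bar\sigma^2)}. \tag{14}$$
Integrating these bounds and letting $\theta\downarrow0$ proves the statement about $\bar H_r$.

For $s\ge0$ we have $-\phi_t'(s)\le s\,\phi_t(s)/\sigma_t^2$. The times with $\sigma_t^2\ge\bar\sigma^2/(1+2\theta)$ therefore contribute at most $(1+2\theta)s\,h_r(s)/\bar\sigma^2$ to $-h_r'(s)$. For $s\ge\bar\mu$, the remaining times contribute at most
$$O\big(s\,e^{-(1+2\theta)(s-\bar\mu)^2/(2\bar\sigma^2)}\big),$$
which is $O(h_r(s))$ by (14). On $[0,\bar\mu]$, the ratio $-h_r'/h_r$ is uniformly bounded. So there is a constant $\kappa'$ with
$$-h_r'(s)\le\big((1+2\theta)s/\bar\sigma^2+\kappa'\big)h_r(s)\qquad\text{for all }s\ge0 .$$
It follows that
$$\beta\le(1+2\theta)\frac{\bar y}{\bar\sigma^2}+\kappa',\qquad\text{where}\quad\bar y:=\frac{\int_0^By(b)\,h(y(b))\,db}{\int_0^Bh(y(b))\,db}.$$
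Since $\bar y\le\max_by(b)$, this gives (7) for $\theta\le\eta/2$.

For (8), define $Y\ge0$ by
$$(1-\theta)Y^2=(1+\theta)y(0)^2+2\bar\sigma^2\log(M/\Delta).$$
The denominator of $\bar y$ is at least $\Delta\,h(y(0))$. By (14), the values of $b$ with $y(b)>Y$ contribute to the numerator at most
$$M\kappa\,e^{-(1-\theta)Y^2/(2\bar\sigma^2)}=\kappa\Delta\,e^{-(1+\theta)y(0)^2/(2\bar\sigma^2)}\le\kappa^2\Delta\,h(y(0)).$$
Hence
$$\bar y\le Y+\kappa^2\le\sqrt{\frac{1+\theta}{1-\theta}}\;y(0)+\bar\sigma\sqrt{\frac{2\log(M/\Delta)}{1-\theta}}+\kappa^2 .$$
Choosing $\theta$ small enough in terms of $\eta$ gives (8). □

*Proof (Proposition 3.7).* For small $\sigma>0$, take $T=1$, $D_t\sim\mathcal N(t+\sigma,\sigma^2)$ and $\gamma_j=r_j=\sigma$. Let
$$G_1=0,\qquad G_2=\dots=G_{10}=1,\qquad G_{11}=4 .$$
Supplier 11 has existing capacity 2, and the others have none. Take $F_j=1$ and $c_j=c:=1/100$ for all $j$.

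Suppose that equilibria exist along a sequence $\sigma\downarrow0$, at caps $M>4$ that may depend on $\sigma$. By Lemma 3.1, the first ten capacities eventually lie in $[0,2]$. By (3), supplier $j\le10$ maximizes
$$\frac{1-f(x)}\gamma=\frac{1-e^{\gamma cx}}\gamma+e^{\gamma cx}\,x\int_0^Be^{-\gamma bx}\,\bar H(x+y(b))\,db .$$
The range $b\ge4-G_j$ contributes at most $e^{\gamma cx}\bar H(2)/\gamma$. This tends to zero for $x\le2$, uniformly in $M$ and in supplier 11's choice. Also, $\bar H(s)\to(1-s)^+$ uniformly on $s\ge0$.

Write $S=x_1+\dots+x_{10}$. The ten payoffs converge uniformly on $[0,2]^{10}$ to
$$v_1=x_1\big[(1-x_1)^++3(1-S)^+-c\big],\qquad v_i=x_i\big[3(1-S)^+-c\big]\quad(2\le i\le10).$$
A limit point of the equilibria is therefore an equilibrium of this game on $[0,2]^{10}$. We show that the limit game has none.

Supplier 1 can always obtain at least $1/4-c/2=0.245$ by choosing $x_1=1/2$. In particular, $x_1>0$ in any equilibrium. If its nine rivals all choose zero, its best response is $(4-c)/8<1/2$, and any rival can then enter at a profit. So some rival is active.

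The active rival's payoff is nonnegative, which forces $S<1$. Its first-order condition gives $x_i=\xi:=1-S-c/3>0$. An inactive rival would have derivative $3\xi>0$, so all nine rivals choose $\xi$. Consequently $x_1+10\xi<1$.

The first-order condition of supplier 1 is $1-x_1+3\xi=4x_1$, and its payoff is $4x_1^2$. Therefore
$$5x_1<1+\tfrac3{10}(1-x_1),\qquad x_1<\tfrac{13}{53},\qquad v_1=4x_1^2<0.241 .$$
This contradicts $v_1\ge0.245$. Hence, for all sufficiently small $\sigma$, there is no equilibrium at any $M>4$. □
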